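\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\title[Size Penalties and Bounded Negative Weights]{A $(3/2+\varepsilon)$-Approximation for Correlation Clustering with Size Penalties and Bounded Negative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pp}{\widetilde{\Pr}}
\newcommand{\wpp}{w^+}
\newcommand{\wmm}{w^-}
\newcommand{\sample}{\textsc{Sample}}
\newcommand{\caze}[2]{\smallskip\textbf{Case #1:} \textit{#2}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{abstract}
Puleo and Milenkovic studied correlation clustering with penalties for oversized clusters and with negative weights as large as a parameter $\tau$. Their approximation ratio worsens as $\tau$ or the penalties grow. We show that it need not depend on either: for every fixed $\tau$, there is a randomized polynomial-time $(3/2+\varepsilon)$-approximation algorithm for arbitrary penalties, including hard size bounds that vary from vertex to vertex. Even for unweighted graphs with one hard size bound, the best previous ratio was about $1.754$. For unbounded $\tau$, known hardness results rule out every ratio below $2$ under the Unique Games Conjecture.
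\end{abstract}
\maketitle

\section{Introduction}
In correlation clustering, as defined by Bansal, Blum, and Chawla~\cite{BBC}, each edge of a complete graph $G$ is labeled $+$ or $-$. The task is to partition the vertices so that few positive edges are cut and few negative edges are left uncut. Successive roundings of the natural linear program gave approximation ratios of $4$, $2.5$ and $2.06$~\cite{CGW,ACN,CMSY}. Cohen-Addad, Lee, and Newman~\cite{CLN} went below $2$ using the Sherali--Adams hierarchy; see also~\cite{CLLN}. Later work rounds the \emph{cluster LP} of Cao et al.~\cite{Cao}, which has a variable for each possible cluster. Garc\'ia-Soriano and Schohn~\cite{GS} obtained the ratio $1.3865+\varepsilon$ in this way. Azizeddin and Kipouridis~\cite{AK} showed that the integrality gap of the cluster LP is $4/3$, and went slightly below this ratio with a semidefinite program.

Puleo and Milenkovic~\cite{PM} extended the problem in two directions. First, an edge $e$ costs $\wpp_e$ if it is cut and $\wmm_e$ otherwise, where $\wpp_e\le1$, $\wmm_e\le\tau$ and $\wpp_e+\wmm_e\ge1$. Second, a vertex $v$ in a cluster $C$ with more than $K+1$ vertices pays a penalty of $\mu_v(|C|-K-1)$. Their ratio is $5-1/\tau$ without penalties, and $6$ for a hard size bound with $\tau=1$. In general it is at least $\mu^*=\max_{u\ne v}(\mu_u+\mu_v)$.

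The two directions have since been pursued separately. For unweighted graphs with a hard size bound, Ma et al.~\cite{Ma} recently achieved the ratio $356/203+\varepsilon\approx1.754$, improving on a ratio of $5.37$ due to Ji et al. They also survey the other known results. These include a ratio of $3/2$ for clusters of size at most three and, for vertex-dependent bounds, a $4$-approximation that may exceed the bounds by a factor of two.

Without size bounds, the weights of~\cite{PM} include the \textsc{LambdaCC} objective with $1/2\le\lambda<1$, for which Veldt, Gleich, and Wirth~\cite{VGW} gave a $3$-approximation. The LP solver of~\cite{GS} extends to bounded weights, where the usual rounding by sampling clusters loses a factor of $2$. Infinite negative weights give the \emph{cluster deletion} problem. Under the Unique Games Conjecture, it is NP-hard to approximate within any factor below $2$~\cite{Adriaens,AKV,CX}.

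The guarantees of~\cite{PM} pass continuously from ordinary correlation clustering to cluster deletion as $\tau$ grows. It is therefore natural to ask whether the best achievable ratio behaves in the same way. Must it climb to $2$ as the negative weights and the penalties increase, or does one ratio below $2$ serve for all finite values of these parameters?

\section{Our Contributions}
We show that one ratio serves. For all $\tau\ge1$ and $0<\varepsilon\le1$, we give an algorithm with expected approximation ratio $3/2+\varepsilon$ and running time $n^{O(\tau^2/\varepsilon^8)}$, where $n=|V(G)|$ (Theorem~\ref{thm:main}). The size bounds and penalties are part of the input, and they affect neither the ratio nor the exponent. Each vertex may have its own hard bound or its own convex penalty function, and hard bounds are never violated. Thus, under the Unique Games Conjecture, the best achievable ratio jumps when $\tau$ becomes unbounded. Table~\ref{tab} compares some special cases with earlier work.

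\begin{table}[ht]
\centering
\begin{tabular}{l|l|c}
Setting & Earlier guarantee & Theorem~\ref{thm:main}\\\hline
unweighted, one hard bound & $356/203+\varepsilon$ \cite{Ma} & $3/2+\varepsilon$\\
unweighted, a bound per vertex & $4$, bounds doubled (see \cite{Ma}) & $3/2+\varepsilon$\\
fixed $\tau$, penalties $\mu_v$ & at least $\max\{4,\mu^*\}$ \cite{PM} & $3/2+\varepsilon$
\end{tabular}
\vspace{0.1in}
\caption{Approximation ratios in the presence of size bounds.}
\label{tab}
\end{table}

This ratio cannot be proved against the value of the cluster LP. Take $K+2$ vertices, all edges positive, and a hard bound of $K+1$. Every feasible clustering costs at least $K+1$, but giving weight $1/(K+1)$ to each set of size $K+1$ yields a fractional solution of cost $(K+2)/2$. The integrality gap therefore approaches $2$. We use a Sherali--Adams relaxation instead, which describes the entire partition of each triple of vertices and so excludes this solution.

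Several ingredients are borrowed. Size labels, edge budgets and rounding by sampled clusters come from~\cite{CLLN,Cao}, the last of these following Kleinberg and Tardos~\cite{KT}. Lemma~\ref{lem:local} is a weighted form of the admissible pairs of~\cite{CLLN,Cao}; compare the localization of~\cite{GS}. Triangle-by-triangle analysis of pivoting goes back to~\cite{ACN}. Sampling clusters for a Poisson number of steps before pivoting is an idea of Azizeddin and Kipouridis~\cite{AK}. Subtracting a variance from the triangle inequalities is an idea of Garc\'ia-Soriano and Schohn~\cite{GS}, building on~\cite{Cao}.

The pivot rules in~\cite{Cao,GS,AK} add vertices from outside the sampled cluster. This can break a size bound or capture a heavy negative edge. Our rule only discards vertices, and it never looks at the weights. Our main contribution is the proof that such a rule suffices (Lemma~\ref{lem:triangle}), which can be checked by hand. We also give a form of correlated rounding~\cite{BRS,RT} that respects the cluster size and has relative rather than additive error (Lemma~\ref{lem:sample}), so that no preclustering into atoms is needed.

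\section{A Local Relaxation}\label{sec:lp}
We write $V=V(G)$, and $C(v)$ for the cluster containing $v$. Constants hidden by $O(\cdot)$ are absolute.

\begin{assumption}\label{asm}
The graph $G$ is complete, and every edge satisfies $0\le\wpp_e\le1$, $0\le\wmm_e\le\tau$ and $\wpp_e+\wmm_e\ge1$, where $\tau\ge1$. Each vertex $v$ has a nondecreasing function $g_v\colon\{1,\dots,n\}\to[0,\infty]$ with $g_v(1)=0$, and pays the penalty $(s-1)g_v(s)$ when $|C(v)|=s$.
\end{assumption}

The penalty of~\cite{PM} corresponds to $g_v(s)=\mu_v(s-1-K)_+/(s-1)$ for $s\ge2$, where $(\cdot)_+$ denotes the positive part. Every nonnegative convex penalty that vanishes at $s=1$ has this form as well. A hard bound is imposed by setting $g_v(s)=\infty$ for the forbidden sizes. To \emph{isolate} a vertex is to move it into a singleton cluster; this never increases the penalty of any vertex. The following reduction extends the remark in~\cite{PM} that unit penalties enforce a hard bound.

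\begin{observation}\label{obs}
We may assume that $g_v\le1$ for every $v$.
\end{observation}
\begin{proof}
Replacing each $g_v$ by $\min\{g_v,1\}$ does not increase the optimum. Given a clustering, repeatedly isolate a vertex $v$ with $g_v(|C(v)|)>1$. Each move cuts positive weight at most $|C(v)|-1$ and saves a truncated penalty of $|C(v)|-1$, so the truncated cost does not increase. When no such vertex remains, the truncated and original costs agree.
\end{proof}

For $e=uv$, put $g_e=g_u+g_v\le2$. We distribute the penalties over the edges, so that $e$ has \emph{cluster-cost} $\wpp_e$ if it is cut and $\wmm_e+g_e(|C|)$ if it lies inside a cluster $C$. The cost of a clustering is the sum of these cluster-costs.

\begin{lemma}\label{lem:local}
Let $0<\delta\le1/4$. In polynomial time one can compute sets $U(u,s)\ni u$, for $u\in V$ and $1\le s\le n$, such that $|U(u,s)|\le3s/\delta^3$ and some clustering of cost at most $\opt/(1-2\delta)$ satisfies $C(u)\subseteq U(u,|C(u)|)$ for all $u$.
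\end{lemma}
\begin{proof}
Let $d(v)=\sum_{z\ne v}\wpp_{vz}$ and $M_s=\{v: 1+d(v)\le s/\delta\}$, and adopt the convention $\wpp_{vv}=1$. For $u\notin M_s$ let $U(u,s)=\{u\}$. For $u\in M_s$ let
\[U(u,s)=\{u\}\cup\Big\{v:\sum_{z\in M_s}\wpp_{uz}\wpp_{zv}\ge\frac{\delta s}{2}\Big\}.\]
The displayed sums add up to at most $(s/\delta)^2$ over all $v$, so $|U(u,s)|\le1+2s/\delta^3$.

Starting from an optimal clustering, repeatedly isolate a vertex $v$ of a nonsingleton cluster $C$ for which $\sum_{z\in C-v}(\wpp_{vz}-\wmm_{vz})\le\delta d(v)$. Such a move adds at most $\delta d(v)$ to the cost. The final clustering $\mathcal C$ cuts every edge at an isolated vertex, so $\cost(\mathcal C)\le\opt+2\delta\cost(\mathcal C)$.

Let $C\in\mathcal C$ have size $s\ge2$, let $v\in C$, and put $A=\sum_{z\in C-v}\wpp_{vz}$. Since $v$ cannot be isolated and $\wmm_e\ge1-\wpp_e$, we have
\[\delta A\le\delta d(v)<2A-(s-1)\le s-1.\]
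Hence $C\subseteq M_s$, and $\sum_{z\in C}\wpp_{vz}=A+1\ge s/(2-\delta)$. For $u,v\in C$ it follows that
\[\sum_{z\in C}\wpp_{uz}\wpp_{zv}\ge\sum_{z\in C}(\wpp_{uz}+\wpp_{zv}-1)\ge\frac{2s}{2-\delta}-s\ge\frac{\delta s}{2}.\qedhere\]
\end{proof}

Fix $\eta\in(0,1]$, and let $k=\lceil\eta^{-2}\rceil$ and $r=k+2$. A \emph{view} of a set $A\subseteq V$ is an equivalence relation $\sim$ on $A$ together with labels $s_v\in\{1,\dots,n\}$ for $v\in A$, such that $u\sim v$ implies $s_u=s_v$ and $v\in U(u,s_u)$. We think of $s_v$ as the size of $C(v)$.

The linear program $P_r$ has as its variables a probability distribution on the views of each nonempty $A$ with $|A|\le r$. These distributions must agree under restriction to subsets, so any event involving at most $r$ vertices has a well-defined probability $\pp$. In addition, for every $A$ with $|A|<r$, every view $\xi$ of $A$ and every $u\in A$, we require
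\begin{equation}\label{eq:size}
\sum_{v\in V}\pp(\xi,\ u\sim v)=s_u(\xi)\,\pp(\xi).
\end{equation}
For $e=uv$, define
\[y_e(s)=\pp(u\sim v,\ s_u=s),\quad y_e=\sum_sy_e(s),\quad x_e=1-y_e,\quad \Gamma_e=\sum_sg_e(s)y_e(s),\]
and set $y_{uu}=1$. The \emph{LP-cost} of $e$ is $\ell_e=\wpp_ex_e+\wmm_ey_e+\Gamma_e$, and the objective is to minimize $L=\sum_e\ell_e$.

The program has size $n^{O(r)}$, and the clustering of Lemma~\ref{lem:local} gives a feasible solution. From now on we fix an optimal solution, so that $L\le\opt/(1-2\delta)$.

The next lemma samples the cluster of a given vertex. It uses \emph{dependent rounding}~\cite{GKPS}: given $q\in[0,1]^W$, one can sample in polynomial time a set $S\subseteq W$ with $|S|\le\lceil\sum_vq_v\rceil$, with $\Pr(v\in S)=q_v$, and with $\Pr(v,z\in S)\le q_vq_z$ for $v\ne z$.

\begin{lemma}\label{lem:sample}
Let $W\subseteq V$, and let $u,s$ satisfy $\pp(s_u=s)>0$. Put
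\[p_v=\pp(u\sim v\mid s_u=s),\qquad p_{vz}=\pp(u\sim v,\ u\sim z\mid s_u=s).\]
There is a procedure $\sample(u,s,W)$, running in time $n^{O(r)}$, whose output $S\subseteq W$ satisfies $|S|\le s$, satisfies $\Pr(v\in S)=p_v$ for $v\in W$, and satisfies
\[\sum_{\{v,z\}\in\binom W2}\big|\Pr(v,z\in S)-p_{vz}\big|\le\eta|W|\sum_{v\in W}p_v(1-p_v).\]
\end{lemma}
\begin{proof}
Condition throughout on $s_u=s$. Let $X_v$ be the indicator of $u\sim v$, and let $m=|W|$. If $m\le k$, sample a view of $W\cup\{u\}$ and return $\{v\in W:X_v=1\}$. There is no error, and \eqref{eq:size} gives $|S|\le s$.

Otherwise, choose $j$ uniformly from $\{0,\dots,k-1\}$, and choose $z_1,\dots,z_j$ independently and uniformly from $W$. Sample $X_{z_1},\dots,X_{z_j}$ from their joint distribution. Given the outcome, let $q_v$ be the conditional mean of $X_v$, and let $c_{vz}$ be the conditional covariance of $X_v$ and $X_z$. Return the dependent rounding of $(q_v)_{v\in W}$. The marginals are correct, and \eqref{eq:size} gives $\sum_vq_v\le s$, so $|S|\le s$.

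Let $\Phi_i$ be the expectation of $\sum_{v\in W}q_v(1-q_v)$ after $i$ variables have been sampled. Conditioning on the binary variable $X_z$ lowers the variance of $X_v$ by $c_{vz}^2/(q_z(1-q_z))$ on average, where $0/0$ is read as $0$. Hence $\Phi_0\ge\dots\ge\Phi_k\ge0$, and averaging over $j$ gives
\[\ex\sum_{v,z\in W}\frac{c_{vz}^2}{q_z(1-q_z)}=\frac mk\sum_{i=0}^{k-1}(\Phi_i-\Phi_{i+1})\le\frac{m\Phi_0}{k}.\]
Also $\ex\sum_{v,z\in W}q_z(1-q_z)\le m\Phi_0$. By the Cauchy--Schwarz inequality,
\[\ex\sum_{v,z\in W}|c_{vz}|\le m\Phi_0/\sqrt k\le\eta m\Phi_0.\]

In the dependent rounding step, distinct coordinates have nonpositive covariance, while $|S|$ has nonnegative variance. The absolute values of these covariances, summed over ordered pairs, are therefore at most $\sum_vq_v(1-q_v)$. The expectation of this sum is at most $\Phi_0\le\eta m\Phi_0$. Finally, $p_{vz}=\ex(q_vq_z+c_{vz})$. Adding the two errors, and halving to pass to unordered pairs, proves the lemma.
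\end{proof}

The error can be charged to the LP-cost. Indeed, by concavity and $\wpp_e+\wmm_e\ge1$, for $v\ne u$ we have
\begin{equation}\label{eq:var}
\sum_s\pp(s_u=s)\,p_v(1-p_v)\le x_{uv}y_{uv}\le\min\{x_{uv},y_{uv}\}\le\ell_{uv}.
\end{equation}
For $v=u$, the left side is zero.

\section{A Two-Phase Rounding Algorithm}\label{sec:round}
Call an edge $e$ \emph{near} if $y_e\ge1/3$, and \emph{far} otherwise. The rounding is shown in Algorithm~\ref{alg}. For simplicity, we assume that all of its random choices can be made exactly. Note that $Z\le n$, and that in the second phase the pivot always belongs to its own cluster.

\begin{algorithm}[ht]
\caption{Rounding a solution of $P_r$.}
\label{alg}
\begin{algorithmic}
\STATE Let $R=V$ and $Z=\sum_{u,s}\pp(s_u=s)/s$.
\STATE Draw $N$ from the Poisson distribution with mean $Z\ln2$.
\FOR{$i=1,\dots,N$}
\STATE Choose $(u,s)$ with probability $\pp(s_u=s)/(sZ)$.
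\STATE Let $S=\sample(u,s,U(u,s))$.
\STATE Output $S\cap R$ if it is nonempty, and let $R=R-S$.
\ENDFOR
\WHILE{$R\ne\emptyset$}
\STATE Choose a pivot $u\in R$ uniformly, then $s$ with probability $\pp(s_u=s)$.
\STATE Let $W_u=\{v\in R:y_{uv}\ge1/3\}$ and $S=\sample(u,s,W_u)$.
\STATE Output $S$, and let $R=R-S$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

An edge is \emph{decided} in the first step at which an endpoint leaves $R$. If both endpoints leave in a step with label $s$, its cluster-cost is at most $\wmm_e+g_e(s)$, since the cluster has at most $s$ vertices. An edge that survives the first phase is given the \emph{budget}
\[b_e=\wpp_eB(x_e)+\nu(y_e)(\wmm_ey_e+\Gamma_e),\quad\text{where}\quad B(x)=x+x^2+x^3,\quad\nu(y)=\frac{7-3y}{2}.\]
We have $b_e=O(\tau)$ and $\nu\ge2$ on $[0,1]$. Moreover,
\begin{equation}\label{eq:facts}
y_e\nu(y_e)\ge1\ \text{ if $e$ is near};\qquad \nu(y_e)\ge3\ \text{ and }\ B(x_e)\ge4/3\ \text{ if $e$ is far}.
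\end{equation}
We first show that the first phase can afford these budgets, and then that they pay for the second phase.

\begin{lemma}\label{lem:one}
The cluster-cost of the edges decided in the first phase, plus the budgets of the remaining edges, has expectation at most $(3/2+O(\tau\eta/\delta^3))L$.
\end{lemma}
\begin{proof}
Let $\omega(S,s)$ be $Z$ times the probability that a step of the first phase draws the label $s$ and the set $S$. By Lemma~\ref{lem:sample} and \eqref{eq:size}, for every $v$ and $s$,
\[\sum_{S\ni v}\omega(S,s)=\frac1s\sum_u\pp(s_u=s,\ u\sim v)=\frac1s\sum_u\pp(s_v=s,\ u\sim v)=\pp(s_v=s).\]
Here we used that $\pp(s_u=s,\ u\sim v)=0$ when $v\notin U(u,s)$. In particular, the sets containing $v$ have total weight $1$.

In the same way, $y_{vz}(s)=\frac1s\sum_u\pp(s_u=s,\ u\sim v,\ u\sim z)$. Put $y'_e(s)=\sum_{S\supseteq e}\omega(S,s)$ and $\Delta_e=\sum_s|y'_e(s)-y_e(s)|$. Lemma~\ref{lem:sample}, the bound $|U(u,s)|\le3s/\delta^3$ and \eqref{eq:var} give
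\begin{equation}\label{eq:delta}
\sum_e\Delta_e\le\frac{3\eta}{\delta^3}\sum_u\sum_{v\ne u}\ell_{uv}=\frac{6\eta}{\delta^3}L.
\end{equation}

Define $x'_e$ and $\Gamma'_e$ from $y'_e(s)$ as before. The sets meeting $e$ have total weight $1+x'_e$, of which $2x'_e$ is on sets containing exactly one endpoint. Thus $e$ survives with probability $\rho(x'_e)$, where $\rho(x)=2^{-1-x}$. If it does not survive, the first set to meet it is distributed in proportion to $\omega$. Its expected contribution is therefore at most
\begin{equation}\label{eq:contribution}
(1-\rho(x'_e))\,\frac{2\wpp_ex'_e+\wmm_e(1-x'_e)+\Gamma'_e}{1+x'_e}+\rho(x'_e)\,b_e.
\end{equation}
As a function of $(x'_e,\Gamma'_e)\in[0,1]\times[0,2]$, this expression has partial derivatives $O(\tau)$. Replacing $(x'_e,\Gamma'_e)$ by $(x_e,\Gamma_e)$ thus changes it by $O(\tau\Delta_e)$. By \eqref{eq:delta}, it remains to show that after this replacement \eqref{eq:contribution} is at most $\frac32\ell_e$. This follows if, for $0\le x\le1$,
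\[(1-\rho(x))\frac{2x}{1+x}+\rho(x)B(x)\le\frac{3x}2,\qquad\frac{1-\rho(x)}{1+x}+\rho(x)\nu(1-x)\le\frac32.\]
After clearing denominators, it suffices to check that
\[2^x(3x-1)\ge x^3+2x^2+2x-1,\qquad 2^x(1+3x)\ge(1+x/2)(1+3x).\]
The second inequality is immediate. For the first, when $x\le1/3$ we use $2^x\le1+x$, which shows that the left side exceeds the right by at least $x^2-x^3\ge0$. When $x\ge1/3$, the tangent at $x=1$ gives $2^x\ge(3+7x)/5$, and the difference is at least $(1-x)(5x^2-6x+2)/5\ge0$.
\end{proof}

The analysis of the second phase rests on an inequality for a single triangle. Number its edges $1,2,3$, and in what follows let $\{i,j,l\}=\{1,2,3\}$. Let $t$ be the probability under $\pp$ that all three vertices are together. Let $a_i=y_i-t$ be the probability that only edge $i$ is uncut, and let $a_0$ be the probability that all three edges are cut. Then
\begin{equation}\label{eq:simplex}
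t,a_0,a_1,a_2,a_3\ge0,\qquad t+a_0+a_1+a_2+a_3=1.
\end{equation}
The inequality $a_0\ge0$ is the one violated by the fractional solution of Section~2.

Suppose that the pivot is the vertex opposite edge $i$, and ignore the sampling error. Both endpoints of edge $i$ join the cluster with probability $T_i$, and at least one joins with probability $D_i$, where
\[T_i=t\cdot\mathbf 1[j,l\text{ near}],\qquad D_i=y_j\mathbf 1[j\text{ near}]+y_l\mathbf 1[l\text{ near}]-T_i.\]
With $\nu_i=\nu(y_i)$, define
\[\sigma_i^+=D_iB(x_i)-(D_i-T_i),\qquad\sigma_i^-=D_i\nu_iy_i-T_i,\qquad\pi_i=2T_i(1-D_i\nu_i)_+.\]
The first two quantities are the budget released minus the cost incurred, per unit of positive and negative weight. The third will bound the part of the penalty that its own budget fails to cover.

Given a sign for each edge, let $\sigma_i$ be $\sigma_i^+$ or $\sigma_i^-$ according to the sign of edge $i$. Let $\kappa_i=2x_jx_l(t-y_jy_l)$ if edges $j$ and $l$ are both near and both positive, and let $\kappa_i=0$ otherwise.

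\begin{lemma}\label{lem:triangle}
We have $\sigma_i^-\ge0$ for each $i$. For every choice of signs,
\[\sum_{i=1}^3\sigma_i\ge\sum_{i=1}^3(\kappa_i+\pi_i).\]
\end{lemma}
\begin{proof}
If $T_i=0$, then $\sigma_i^-\ge0$ and $\pi_i=0$. If edges $j$ and $l$ are near, then $D_i\ge\max\{y_j,y_l\}\ge\max\{t,1/3\}$, and we apply \eqref{eq:facts}. When edge $i$ is near, $\sigma_i^-\ge D_i-t\ge0$. When it is far, $D_i\nu_i\ge1$, so $\sigma_i^-\ge y_i-t\ge0$ and $\pi_i=0$. This proves the first claim, and shows that the $\pi_i$ all vanish unless all three edges are near.

\caze{1}{At most one edge is near.} All $T_i$ and $\kappa_i$ vanish. If $D_i>0$, then edge $i$ is far, so $\sigma_i^+=D_i(B(x_i)-1)\ge0$. Hence every $\sigma_i$ is nonnegative.

\caze{2}{Edges $1$ and $2$ are near, and edge $3$ is far.} Here $T_1=T_2=\kappa_1=\kappa_2=0$, $D_1=y_2$ and $D_2=y_1$. Put $h=y_1+y_2-1$. By \eqref{eq:simplex} we have $h\le t\le y_3<1/3$, and so $D_3=1+h-t\ge3h$. By \eqref{eq:facts},
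\[\sigma_3^+\ge t+D_3/3,\qquad\sigma_3^-\ge(3D_3-1)t=t+h+(1-3t)(t-h).\]
For either sign, then, $\sigma_3\ge\max\{0,t+h\}$.

If edge $1$ is negative, then $\kappa_3=0$ and $\sigma_1\ge y_2$. Since $B(x)\ge x$, we have $\sigma_2\ge-y_1y_2\ge-y_2$ for either sign, and we are done. The same argument applies if edge $2$ is negative.

Suppose that both are positive, and write $\alpha=x_1+x_2=1-h$ and $\beta=x_1x_2$. Expanding gives
\begin{align*}
\kappa_3-\sigma_1-\sigma_2&=2x_1x_2(t-y_1y_2)+y_2(1-B(x_1))+y_1(1-B(x_2))\\
&=2-2\alpha-\alpha^2-\alpha^3+(2+\alpha)^2\beta-4\beta^2+2(t-h)\beta.
\end{align*}
We have $0\le\beta\le\alpha^2/4\le4/9$, and the last expression increases with $\beta$ on this range. Its value at $\beta=\alpha^2/4$ is
\[2h+\frac{\alpha^2}{2}(t-h)\le2h+(t-h)=t+h\le\sigma_3.\]

\caze{3}{All three edges are near.} Now $T_i=t$ and $D_i=t+a_j+a_l\ge1/3$. Put $c_i=1-D_i=a_i+a_0$, and note that $c_i\le\min\{x_j,x_l\}\le2/3$. Since $t-y_jy_l=c_i-x_jx_l$, and since $t\le D_i$ and $\nu_i\ge2$, we have
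\begin{equation}\label{eq:squares}
\kappa_i\le c_i^2/2,\qquad\pi_i\le2(1-c_i)(2c_i-1)_+\le c_i^2/2.
\end{equation}
The last inequality follows from $(3c_i-2)^2\ge0$.

We also have $\pi_i\le a_i$. Indeed, if $\pi_i>0$, then $t\le D_i<1/2$. As $y_i\le D_i+a_i$, we get
\[D_i\nu_i\ge D_i\nu(D_i)-\tfrac32D_ia_i\ge1-\tfrac34a_i,\]
and so $\pi_i\le\frac34a_i$. Finally,
\begin{equation}\label{eq:sigmas}
\sigma_i^-\ge a_j+a_l,\qquad\sigma_i^+=-a_i+c_iy_i+D_i(x_i^2+x_i^3).
\end{equation}
We now divide according to the signs.

\textbf{At least two negative edges.} Say that edges $2$ and $3$ are negative. All $\kappa_i$ vanish, and \eqref{eq:sigmas} gives
\[\sum_i\sigma_i\ge-a_1+(a_1+a_3)+(a_1+a_2)=a_1+a_2+a_3\ge\sum_i\pi_i.\]

\textbf{One negative edge.} Say that edge $3$ is negative, so that $\kappa_1=\kappa_2=0$. By \eqref{eq:sigmas},
\[\sum_i\sigma_i\ge\sum_{i=1,2}\big[c_iy_i+D_i(x_i^2+x_i^3)\big]\ge\frac{c_1}3+\frac{c_2}3+\frac23c_3^2(1+c_3).\]
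For $i=1,2$ we have $c_i/3\ge c_i^2/2\ge\pi_i$. By \eqref{eq:squares}, $\kappa_3+\pi_3$ is at most $c_3^2/2$ when $c_3\le1/2$, and at most $c_3^2$ otherwise. In both situations the last term covers it.

\textbf{No negative edge.} By \eqref{eq:squares}, it is enough to prove $\sum_i(\sigma_i^+-c_i^2)\ge0$. Put $m_i=a_j+a_l$. Then $\sigma_i^+-c_i^2=\psi(m_i)$, where
\[\psi(m)=(t+m)B(m+a_0)-m-(1-t-m)^2.\]
This function is convex for $m\ge0$, because $B'\ge1$ and $B''\ge0$ there. It thus suffices to show $\psi(m)\ge0$ when $m$ is the mean of the $m_i$.

The means of the $x_i$ and the $c_i$ are $x=m+a_0\le2/3$ and $c=m/2+a_0$. Hence $x/2\le c\le x$, and
\[\psi(m)=(1-c)B(x)-2(x-c)-c^2.\]
The right side is concave in $c$. At $c=x/2$ it equals $x^2/4+x^3(1-x)/2\ge0$. At $c=x$ it equals $x(1-x-x^3)$, which is nonnegative for $x\le2/3$.
\end{proof}

\begin{lemma}\label{lem:two}
If the second phase starts from the set $R$, then the edges within $R$ have expected total cluster-cost at most $\sum_{e\subseteq R}(b_e+O(\tau\eta)\ell_e)$.
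\end{lemma}
\begin{proof}
By induction on $|R|$, it suffices to prove the following for one step: the expected cluster-cost of the edges decided is at most the expected sum of $b_e+O(\tau\eta)\ell_e$ over those edges.

Fix the pivot $u$ and an edge $e\subseteq R$, which may contain $u$. Let $T(s)$ be the probability that the label is $s$ and $e\subseteq S$, and let $T=\sum_sT(s)$. Let $M=\sum_{v\in e}\Pr(v\in S)$, so that $e$ is decided with probability $M-T$. Set $\gamma_v=\wpp_{uv}x_{uv}$ for $v\in W_u-u$, and $\gamma_v=0$ for all other $v$. Define
\[
\kappa_{u,e}=\begin{cases}\gamma_v^2x_{uv}y_{uv}&\text{if }e=uv,\\2\gamma_v\gamma_z(T-y_{uv}y_{uz})&\text{if }e=vz\text{ and }u\notin e,\end{cases}
\]
and
\[F_{u,e}=(M-T)b_e-\wpp_e(M-2T)-\wmm_eT-\sum_sg_e(s)T(s)-\kappa_{u,e}.\]
The sum $\sum_e\kappa_{u,e}$ is the variance of $\sum_{v\in S}\gamma_v$, and so it is nonnegative. Given the pivot $u$, the expected budget released minus the expected cost is therefore at least $\sum_eF_{u,e}$.

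\textbf{Removing the sampling error.} For $e=vz\subseteq W_u$, let $F^*_{u,e}$ be obtained from $F_{u,e}$ by replacing each $T(s)$ with $\pp(s_u=s,\ u\sim v,\ u\sim z)$, also within $T$ and $\kappa_{u,e}$. For other edges $T=0$, and we let $F^*_{u,e}=F_{u,e}$. Each $T(s)$ has coefficient $O(\tau)$ in $F_{u,e}$, so Lemma~\ref{lem:sample} and \eqref{eq:var} give
\[\sum_{u\in R}\sum_{e\subseteq R}|F_{u,e}-F^*_{u,e}|\le O(\tau\eta)\sum_{u\in R}|W_u|\sum_{v\in R-u}\ell_{uv}.\]
Each pivot $z\in W_u$ takes $u$ into its cluster with probability $y_{uz}\ge1/3$, and in that event every edge at $u$ is decided. Consequently,
\[\sum_{u\in R}|W_u|\sum_{v\in R-u}\ell_{uv}\le6\sum_{z\in R}\ex\Big[\sum_{e\text{ decided}}\ell_e\ \Big|\ z\text{ is the pivot}\Big].\]
After division by $|R|$, this is the error term that we are allowed. It remains to show that $\sum_{u,e}F^*_{u,e}\ge0$.

\textbf{Edges containing the pivot.} Such an edge is always decided. If it is far, then $F^*_{u,e}=b_e-\wpp_e\ge0$. If it is near, then
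\[F^*_{u,e}\ge b_e-\ell_e-\wpp_ex_e^3\ge0.\]

\textbf{Edges avoiding the pivot.} Group the remaining pairs $(u,e)$ by the triangle that they span, and use the notation of Lemma~\ref{lem:triangle}. The term for edge $i$ equals
\[\wpp_i\sigma_i^++\wmm_i\sigma_i^-+(D_i\nu_i\Gamma_i-H_i)-2\wpp_j\wpp_lx_jx_l(t-y_jy_l)\mathbf 1[j,l\text{ near}],\]
where $H_i$ denotes $\sum_sg_e(s)T(s)$ after the replacement. We have $0\le H_i\le\min\{\Gamma_i,2T_i\}$, and hence
\[D_i\nu_i\Gamma_i-H_i\ge(D_i\nu_i-1)H_i\ge-\pi_i.\]
Since $\sigma_i^-\ge0$, lowering $\wmm_i$ to $1-\wpp_i$ does not increase the term. The resulting lower bound on the sum of the three terms is affine in each of $\wpp_1,\wpp_2,\wpp_3$ separately. At every point of $\{0,1\}^3$ it equals $\sum_i(\sigma_i-\kappa_i-\pi_i)$ for the corresponding signs, which is nonnegative by Lemma~\ref{lem:triangle}. It is therefore nonnegative on all of $[0,1]^3$.
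\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\varepsilon\le1$. There is a randomized algorithm that, given an instance satisfying Assumption~\ref{asm}, returns a clustering that obeys all hard size bounds and has expected cost at most $(3/2+\varepsilon)\opt$. Its expected running time is $n^{O(\tau^2/\varepsilon^8)}$ times a polynomial in the input length.
\end{theorem}
\begin{proof}
Truncate the penalties as in Observation~\ref{obs}, solve $P_r$, and run Algorithm~\ref{alg}. By Lemmas~\ref{lem:local}, \ref{lem:one} and~\ref{lem:two}, the expected truncated cost is at most
\[\frac{3/2+O(\tau\eta/\delta^3)}{1-2\delta}\,\opt.\]
Take $\delta=\varepsilon/10$, and take $\eta$ to be a sufficiently small absolute constant times $\varepsilon^4/\tau$. The bound is then at most $(3/2+\varepsilon)\opt$, and $r=O(\tau^2/\varepsilon^8)$. The isolation step of Observation~\ref{obs} yields a clustering with the same bound on its original cost. In this clustering $g_v(|C(v)|)\le1$ for all $v$, so every hard bound is obeyed.
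\end{proof}

We close with a remark on the running time, whose dependence on $\tau$ is unlikely to be polynomial. Given an instance $H$ of cluster deletion on $n$ vertices, assign $(\wpp_e,\wmm_e)=(1,0)$ to the edges of $H$ and $(0,n)$ to its nonedges, with no penalties. If a cluster contains a nonedge, then isolating one of its endpoints lowers the cost. Any clustering can thus be turned into a solution for $H$ that costs no more, and the two optima coincide. By~\cite{Adriaens,AKV,CX}, a $(2-\varepsilon)$-approximation running in time polynomial in both $n$ and $\tau$ would contradict either the Unique Games Conjecture or $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We do not know whether $3/2$ is the best ratio that can be achieved for every fixed $\tau$.

\begin{thebibliography}{99}
\bibitem{Adriaens} F. Adriaens, \emph{CKR partitions and lower bounds for constrained correlation clustering and variants}, arXiv:2608.08291.
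\bibitem{ACN} N. Ailon, M. Charikar, and A. Newman, \emph{Aggregating inconsistent information: ranking and clustering}, J. ACM 55 (2008).
\bibitem{AK} S. Azizeddin and E. Kipouridis, \emph{Correlation clustering beyond the integrality gap of the cluster LP}, arXiv:2612.40007.
\bibitem{AKV} S. Azizeddin, E. Kipouridis, and N. Varma, \emph{Constrained correlation clustering: towards optimality}, arXiv:2608.05700.
\bibitem{BBC} N. Bansal, A. Blum, and S. Chawla, \emph{Correlation clustering}, Mach. Learn. 56 (2004), 89--113.
\bibitem{BRS} B. Barak, P. Raghavendra, and D. Steurer, \emph{Rounding semidefinite programming hierarchies via global correlation}, FOCS 2011.
\bibitem{Cao} N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, and L. Vogl, \emph{Understanding the cluster LP for correlation clustering}, STOC 2024; arXiv:2404.17509.
\bibitem{CX} Y. Cao and Y. Xu, \emph{Cluster deletion is as hard to approximate as vertex cover}, arXiv:2608.04883.
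\bibitem{CGW} M. Charikar, V. Guruswami, and A. Wirth, \emph{Clustering with qualitative information}, J. Comput. System Sci. 71 (2005), 360--383.
\bibitem{CMSY} S. Chawla, K. Makarychev, T. Schramm, and G. Yaroslavtsev, \emph{Near optimal LP rounding algorithm for correlation clustering on complete and complete $k$-partite graphs}, STOC 2015.
\bibitem{CLLN} V. Cohen-Addad, E. Lee, S. Li, and A. Newman, \emph{Handling correlated rounding error via preclustering: a 1.73-approximation for correlation clustering}, FOCS 2023.
\bibitem{CLN} V. Cohen-Addad, E. Lee, and A. Newman, \emph{Correlation clustering with Sherali--Adams}, FOCS 2022.
\bibitem{GKPS} R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, \emph{Dependent rounding and its applications to approximation algorithms}, J. ACM 53 (2006), 324--360.
\bibitem{GS} D. Garc\'ia-Soriano and A. Schohn, \emph{Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering}, arXiv:2607.27829.
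\bibitem{KT} J. Kleinberg and \'E. Tardos, \emph{Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields}, J. ACM 49 (2002), 616--639.
\bibitem{Ma} C. Ma, G. Chen, Y. Chen, G. Lin, J. Ma, and L. Wang, \emph{Improved approximation algorithms for capacitated cluster editing}, arXiv:2611.05916.
\bibitem{PM} G. J. Puleo and O. Milenkovic, \emph{Correlation clustering with constrained cluster sizes and extended weights bounds}, SIAM J. Optim. 25 (2015), 1857--1872.
\bibitem{RT} P. Raghavendra and N. Tan, \emph{Approximating CSPs with global cardinality constraints using SDP hierarchies}, SODA 2012.
\bibitem{VGW} N. Veldt, D. F. Gleich, and A. Wirth, \emph{A correlation clustering framework for community detection}, WWW 2018.
\end{thebibliography}
\end{document}
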